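# How much can be said about the fixed point map of the meeting problem on networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [6], Camilli, Carlini and Marchi posed the game "What time does the meeting start?" on a network whose edges are given equal viscosities. They obtained an equilibrium as a fixed point of a continuous map $\Psi$ of an interval, and computed it by iteration. We show that continuity is essentially all that survives without equal viscosities. If the waiting cost is strictly convex and two distinct viscosities are allowed, however close, then every continuous self-map of the interval is a uniform limit of maps $\Psi$. Only the network and the initial distribution vary. For agents minimizing nondecreasing costs, the iteration converges on all networks if and only if a single viscosity is allowed or the costs of waiting and of missing the start are linear. We also identify the uniform limits of $\Psi$ for nondegenerate convex costs with one viscosity, and for nonzero linear costs with unrestricted viscosities.

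**MSC 2020:** 91A16, 35R02, 49N80, 37E05.

**Keywords:** networks, mean field games, quorum rule, fixed point iteration, multiplicity of equilibria.

## 1 Introduction

Crowds moving through corridors lead naturally to Mean Field Games (MFG) on networks. One of the simplest is the meeting problem of Guéant, Lasry and Lions [11]. Each agent anticipates a starting time $T$ and steers a noisy trajectory towards the meeting room, weighing effort against lateness and waiting. The meeting begins when a quorum is present, at a time $\Psi(T)$. The equilibria are the fixed points of $\Psi$.

Camilli, Carlini and Marchi [6] carried this problem to networks. They proved that $\Psi$ is continuous, gave a uniqueness criterion, and computed equilibria by iterating $\Psi$, without a convergence proof. Their model has a viscosity $\nu_j$ on each edge, but the analysis takes these equal as a simplification.

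On the half-line with linear costs, the problem was later analyzed explicitly in [15]. A related game of completion times is solved in [3]. Both works use the Hopf–Cole transform. Well-posedness for MFG systems with edge-dependent viscosities and Lipschitz Hamiltonians is proved in [1]. As for iteration, the best response map of a scalar submodular game is monotone, and its iterates converge from extremal data [10]. In discrete games they may oscillate [8]. We know of no result describing which maps $\Psi$ a network can produce.

Our purpose is to give such a description. We fix the costs, the quorum and a set $\mathcal N$ of admissible viscosities, and let the network and the initial distribution vary. Provided the costs do depend on $T$ (see Theorems 4.2 and 4.3), the uniform closure of the maps $\Psi$ is as follows.

| Viscosities | Costs | Closure, among continuous maps |
|---|---|---|
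| one value | convex | nondecreasing maps |
| all positive values | linear | maps with no pair $f(T)<S<T<f(S)$ |
| any two values | strictly convex waiting cost | all maps |

We also settle the convergence of the iteration for all nondecreasing costs (Corollary 4.1). It always converges if there is one viscosity or if the costs are linear. In every other case, some network has periodic orbits of all periods. The sign convention matters for convergence and is discussed in Remark 2.1.

The main obstacle is that, with unequal viscosities, the Hopf–Cole transform leaves a nonlinear condition at the vertices. We therefore treat the law of the arrival time as the derivative of a concave value functional. We show that networks approximate the value of any tree of logit choices whose scale parameters are twice the viscosities. A long tree with two alternating scales then produces a population in which one outcome is selected almost only when $T$ is near a prescribed value. Superposing such populations gives an arbitrary response.

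Several ideas are borrowed. The trees are the nested logit models of [13, 14], with no ordering imposed on the scales. Our treatment of linear costs follows revealed preference theory [2]. The density statement is in the spirit of the Sonnenschein–Mantel–Debreu theorem [9] and of [5]. In those results the preferences are designed to produce the map, whereas here they are prescribed and common to all agents.

Section 2 sets up the model. Section 3 studies the value functional and constructs the networks. The main results are proved in Section 4 and illustrated in Section 5. Technical proofs are collected in the Appendix.

**Notations.** A network $\Gamma$ is a finite connected graph whose edges $e_j$ are identified with intervals $[0,l_j]$. Parallel edges are allowed; they can be removed by inserting vertices of degree two. The meeting place $v_0$ has degree one and lies on $e_0$. All other vertices are transition vertices. We write $\partial_jw(v)$ for the derivative at $v$ in the direction entering $e_j$, and $\sum_{j\sim v}$ for a sum over the edges incident to $v$. The function $\nu$ equals $\nu_j>0$ on $e_j$.

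## 2 The model problem

Fix a scheduled time $t_0>0$, a horizon $H>t_0$ (called $T_{max}$ in [6]) and a quorum $\theta\in(0,1)$. Set $I=[t_0,H]$. The agents start from a probability density $m_0\in L^2(\Gamma)$. Inside $e_j$ they follow
$$dX=a\,dt+\sqrt{2\nu_j}\,dW,$$
and at a transition vertex all incident edges are equally likely. Let $\tau$ be the minimum of $H$ and the hitting time of $v_0$. An agent who anticipates $T\in I$ minimizes $\mathbb E[\int_0^\tau\frac12a^2dt+c_T(\tau)]$, where
$$c_T(s)=c_1(s-t_0)+c_2(s-T)+c_3(T-s).\tag{2.1}$$

Throughout, each $c_i$ is continuous, vanishes on $(-\infty,0]$ and is $C^1$ on $[0,\infty)$. We call the costs *nondecreasing*, or *convex*, if $c_2$ and $c_3$ have that property on $\mathbb R$. We call them *linear* if $c_2(r)=\beta r$ on $[0,H-t_0]$ and $c_3(r)=\gamma r$ on $[0,H]$, with $\beta,\gamma\ge0$. Nothing further is asked of $c_1$.

With $c=c_T$, the MFG system is
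$$\begin{cases}
\partial_tu+\nu\partial_x^2u-\frac12|\partial_xu|^2=0,\quad \partial_tm-\nu\partial_x^2m-\partial_x(m\,\partial_xu)=0&\text{on the edges},\\
u\text{ and }\nu m\text{ are continuous}&\text{at transition vertices},\\
\sum_{j\sim v}\partial_ju=0,\quad\sum_{j\sim v}(\nu_j\partial_jm+m_j\partial_ju)=0&\text{at transition vertices},\\
u(v_0,\cdot)=c,\quad u(\cdot,H)=c(H),\quad m(v_0,\cdot)=0,\quad m(\cdot,0)=m_0.
\end{cases}\tag{2.2}$$
The law $\mu_c$ of $\tau$ is the probability measure on $[0,H]$ given by
$$\mu_c([0,s])=1-\int_\Gamma m(x,s)\,dx,\qquad0\le s<H.\tag{2.3}$$
We write $\mu_T=\mu_{c_T}$ and $F_T(s)=\mu_T([0,s])$. The quorum rule defines $\Psi:I\to I$ by
$$\Psi(T)=\max\big\{t_0,\ \min\{s:F_T(s)\ge\theta\}\big\}.\tag{2.4}$$

**Remark 2.1.** The signs in (2.2) are those of the minimization problem, as in [15]. The system printed in [6, (2.7)] has $+\frac12|\partial_xu|^2$. For $\nu\equiv1$, the change $u\mapsto-u$ turns it into (2.2) with each $c_i$ replaced by $-c_i$. Proposition 4.1 and Theorem 4.2(a) cover both conventions. For unequal viscosities we use the vertex conditions on $m$ derived in [1, (1.21)], which are dual to the Kirchhoff condition on $u$.

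**Definition 2.1.** Let $\mathcal N\subset(0,\infty)$ be nonempty. An *$\mathcal N$-configuration* is a network with all $\nu_j\in\mathcal N$, together with a density $m_0$. It is *regular* if $\Gamma$ is planar, $v_0$ is its only vertex of degree one, and $m_0$ is smooth and vanishes near the vertices. We denote by $\mathcal F(\mathcal N)$ the uniform closure of the maps $\Psi$ of all $\mathcal N$-configurations.

All the configurations that we construct are regular.

For linear costs, $\partial_Tc_T(s)=(\beta+\gamma)\mathbf 1_{s<T}-\beta$ when $T\ne s$. Hence every signed measure $\rho$ of total mass zero satisfies
$$\int(c_T-c_S)\,d\rho=(\beta+\gamma)\int_S^T\rho([0,r])\,dr,\qquad S,T\in I.\tag{2.5}$$

## 3 The Hamilton–Jacobi–Bellman equation on a network

Let $\mathrm{Lip}$ be the space of Lipschitz functions on $[0,H]$, with the supremum norm. Let $\mathcal W$ consist of the continuous functions $w$ on $\Gamma\times[0,H]$ such that $\partial_tw,\partial_x^2w\in L^2$ on each edge and $\sum_{j\sim v}\partial_jw=0$ at transition vertices for a.e. $t$. For a bounded measurable drift $b$, put $\mathcal L_b=\partial_t+\nu\partial_x^2+b\,\partial_x$.

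**Lemma 3.1.** *If $w\in\mathcal W$ satisfies $\mathcal L_bw\ge0$, $w(v_0,\cdot)\le0$ and $w(\cdot,H)\le0$, then $w\le0$. For each $g\in\mathrm{Lip}$ there is a unique $w=P_bg\in\mathcal W$ with $\mathcal L_bw=0$, $w(v_0,\cdot)=g$ and $w(\cdot,H)=g(H)$.*

**Proposition 3.1.** *Let $c\in\mathrm{Lip}$ have Lipschitz constant $L$. The problem for $u$ in (2.2) has a unique solution $u^c\in\mathcal W$ with bounded gradient. It satisfies $\min c\le u^c\le\max c$, $\|u^c-u^{\tilde c}\|_\infty\le\|c-\tilde c\|_\infty$, and*
$$|\partial_tu^c|\le L,\qquad|\partial_xu^c|^2\le\big(2L+L^2H^2/l_j^2\big)e^{LH/\nu_j}\quad\text{on }e_j.\tag{3.1}$$
*The gradient is continuous on each $e_j\times[0,H]$.*

The bound on $e_j$ does not involve the rest of the network. This will be essential below.

**Proposition 3.2.** *Let $b=-\partial_xu^c$. The problem for $m$ in (2.2) has a unique weak solution. Formula (2.3) defines a probability measure with support $[0,H]$, and*
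$$\int g\,d\mu_c=\int_\Gamma P_bg(x,0)\,m_0(x)\,dx\qquad\forall g\in\mathrm{Lip}.\tag{3.2}$$

These three statements are proved in the Appendix.

The *value* of a configuration is the 1-Lipschitz functional $V(c)=\int_\Gamma u^c(x,0)m_0(x)\,dx$. A finite measure $\mu$ is a *supergradient* of a functional $U$ at $c$ if $U(c+h)\le U(c)+\int h\,d\mu$ for all $h\in\mathrm{Lip}$. Where $U$ is Gateaux differentiable, a supergradient must be its derivative.

**Proposition 3.3.** *The measure $\mu_c$ is the Gateaux derivative of $V$ at $c$, and it is a supergradient.*

*Proof.* Put $b=-\partial_xu^c$, $z=u^{c+h}-u^c$ and $\kappa=2\min_j\nu_j$. Then
$$\mathcal L_bz=\tfrac12|\partial_xz|^2\ge0,\qquad\mathcal L_be^{-z/\kappa}=\frac{2\nu-\kappa}{2\kappa^2}|\partial_xz|^2e^{-z/\kappa}\ge0.$$
Lemma 3.1 gives $z\le P_bh$ and $e^{-z/\kappa}\le P_be^{-h/\kappa}$. By (3.2) and Jensen's inequality,
$$-\kappa\log\int e^{-h/\kappa}d\mu_c\le V(c+h)-V(c)\le\int h\,d\mu_c.$$
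The two bounds agree to first order in $h$. ∎

**Lemma 3.2.** *Suppose that the values $V_n$ of some configurations converge pointwise to $U$, and that $T_n\to T$. Then every weak limit point of the corresponding laws $\mu^n_{T_n}$ is a supergradient of $U$ at $c_T$.*

*Proof.* The $V_n$ are 1-Lipschitz and $c_{T_n}\to c_T$ uniformly. We can therefore pass to the limit in $V_n(c_{T_n}+h)\le V_n(c_{T_n})+\int h\,d\mu^n_{T_n}$. ∎

**Corollary 3.1.** *For every configuration, $\Psi$ is continuous and has a fixed point.*

*Proof.* Lemma 3.2 with $V_n=V$ shows that $T\mapsto\mu_T$ is weakly continuous. Each $\mu_T$ has full support, so its $\theta$-quantile is continuous in $T$. ∎

We now describe a large family of limits of values. For $\kappa>0$ set
$$U\oplus_\kappa U'=-\kappa\log\big(e^{-U/\kappa}+e^{-U'/\kappa}\big).$$

**Definition 3.1.** A *choice* is a functional obtained from the evaluations $c\mapsto c(s)$, $s\in[0,H]$, by finitely many additions of constants and operations $\oplus_{2\nu}$ with $\nu\in\mathcal N$. The cone $\mathcal K(\mathcal N)$ is the closure, for pointwise convergence on $\mathrm{Lip}$, of the nonnegative linear combinations of choices. The *mass* of $U\in\mathcal K(\mathcal N)$ is $|U|=U(1)-U(0)$.

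For constants $k$ we have $U(c+k)=U(c)+k|U|$, so every supergradient of $U$ has total mass $|U|$. The cone contains $c\mapsto\int c\,d\rho$ for each finite measure $\rho\ge0$.

**Theorem 3.1.** *If $U\in\mathcal K(\mathcal N)$ and $|U|>0$, then $(U-U(0))/|U|$ is the pointwise limit of a sequence of values of regular $\mathcal N$-configurations.*

*Proof.* Since $\mathrm{Lip}$ is separable, pointwise convergence of 1-Lipschitz functionals is metrizable. It thus suffices to approximate, at finitely many costs $c$, a convex combination $\sum_i\lambda_iU_i$ of choices with $U_i(0)=0$. Each $U_i$ is described by a rooted binary tree. Its leaves carry evaluations $c(s)$, and its other nodes carry operations
$$(U',U'')\mapsto-2\nu\log\big(pe^{-U'/2\nu}+(1-p)e^{-U''/2\nu}\big),\qquad0<p<1,\quad\nu\in\mathcal N.\tag{3.3}$$

*Step 1: the network.* Fix $\nu_*\in\mathcal N$ and integers $k,N\ge2$. Draw the trees with their roots $r_i$ at the top.

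- Give the two edges below a node (3.3) the viscosity $\nu$ and the lengths $1/(kp)$ and $1/(k(1-p))$.
- Below a leaf $c(s)$, hang a chain of $k$ edges with viscosity $\nu_*$ and length $l$, where $l^2=2\nu_*(s+1/k)/k$.

In the resulting forest, the edges leaving a root have level 1, the next ones level 2, and so on up to a maximal level $d_*$. Replace each edge of level $d$ by $N^d$ parallel copies. Merge the bottom ends of all chains into one vertex $v_1$. Join $v_1$ to $v_0$ by an edge $e_0$ of viscosity $\nu_*$ and length $N^{-d_*-1}$. This network is planar, and only $v_0$ has degree one.

*Step 2: $N\to\infty$.* Fix $c$ and call the solution $u_N$. By uniqueness it agrees on parallel copies, so it defines a function on the forest. By (3.1) and the equation, $u_N$, $\partial_tu_N$, $\partial_xu_N$ and $\partial_x^2u_N$ are bounded there independently of $N$. The Kirchhoff conditions therefore give
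$$\Big|\sum_{e_j\text{ below }v}\partial_ju_N(v,t)\Big|\le\frac CN\quad(v\ne v_0,v_1),\qquad|\partial_0u_N(v_1,t)|\le CN^{d_*}.$$
On any edge, $\phi=e^{-u_N/2\nu}$ solves $\partial_t\phi+\nu\partial_x^2\phi=0$. Hence
$$|\partial_x^2\phi|\le Le^{\|c\|_\infty/2\nu}/(2\nu^2).\tag{3.4}$$
Taylor's formula on $e_0$ now shows that $u_N(v_1,\cdot)\to c$ uniformly.

By compactness, every subsequence has a further subsequence along which $u_N$ and $\partial_xu_N$ converge uniformly on the edges of the forest. The limit $u$ solves the equation on each edge and obeys (3.4). It equals $c$ at the bottom of the chains and $c(H)$ at time $H$. At every other vertex,
$$\sum_{e_j\text{ below }v}\partial_ju(v,t)=0.\tag{3.5}$$

*Step 3: $k\to\infty$.* Let $u$ be any such limit, and let $\phi=e^{-u/2\nu}$ on each edge. On an edge $[0,l]$ of a chain, with upper end $0$, (3.5) is a Neumann condition. Even reflection and the Feynman–Kac formula give
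$$\phi(0,t)=\mathbb E\,\phi\big(l,(t+l^2\xi/2\nu_*)\wedge H\big).$$
Here $\xi$ is the exit time of standard Brownian motion from $(-1,1)$, so $\mathbb E\xi=1$. Iterating with independent copies of $\xi$, the value of $\phi$ at the top of the chain at time $0$ is
$$\mathbb E\exp\Big(-\frac1{2\nu_*}\,c\Big(\Big[(s+\tfrac1k)\frac{\xi_1+\dots+\xi_k}k\Big]\wedge H\Big)\Big).$$
By the law of large numbers, $u$ tends to $c(s)$ there.

At a node $v$ of type (3.3) with children $v',v''$, Taylor's formula, (3.4) and (3.5) give
$$p\,\phi(v',0)+(1-p)\,\phi(v'',0)=\phi(v,0)+O(k^{-2}).$$
Induction from the leaves yields
$$\lim_{k\to\infty}\limsup_{N\to\infty}|u_N(r_i,0)-U_i(c)|=0.$$
Given finitely many costs, choose $k$, then $N$, and finally a smooth density $m_0$ that vanishes near the vertices and is weakly close to $\sum_i\lambda_i\delta_{r_i}$. ∎

## 4 The Mean Field Game results

We begin with two situations in which $\Psi$ is constrained. We use Coppel's theorem [7]: if a continuous self-map of a compact interval has no orbit of least period two, then all its orbits converge.

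**Theorem 4.1.** *Assume either that (a) all viscosities are equal and the costs are nondecreasing, or that (b) the costs are linear. Then there are no $S,T\in I$ with*
$$\Psi(T)\le S<T\le\Psi(S).\tag{4.1}$$
*Consequently $\Psi^n(T)$ converges to an equilibrium for every $T\in I$.*

*Proof.* Let $S<T$, $E=[0,S]$ and $Z=[T,H]$. Relation (4.1) implies $\mu_T(E)\ge\theta$ and $\mu_S(Z)\ge1-\theta$. It is therefore enough to prove
$$\mu_T(E)+\mu_S(Z)<1.\tag{4.2}$$

(a) Let $\pi_x$ be the probability measure representing $g\mapsto P_0g(x,0)$. The Hopf–Cole transform gives $u^c(x,0)=-2\nu\log\int e^{-c/2\nu}d\pi_x$. Differentiating $V$, we obtain the network form of [3, (2.5)]:
$$\mu_T=\int_\Gamma\pi_{x,T}\,m_0(x)\,dx,\qquad\pi_{x,T}=\frac{e^{-c_T/2\nu}\,\pi_x}{\int e^{-c_T/2\nu}d\pi_x}.\tag{4.3}$$
Put $p=\pi_{x,T}(E)$ and $q=\pi_{x,S}(Z)$. Since $c_T\ge c_S$ on $E$ and $c_T\le c_S$ on $Z$,
$$pq\le\pi_{x,S}(E)\,\pi_{x,T}(Z)\le(1-q)(1-p).$$
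Thus $p+q\le1$. The inequality is strict when $\pi_x((S,T))>0$. This happens on a set of positive $m_0$-measure, because $\mu_T$ has full support. Integration gives (4.2).

(b) If $\beta+\gamma=0$, then $\mu_S=\mu_T$ and (4.2) is clear. Otherwise, Proposition 3.3 gives
$$\int(c_T-c_S)\,d\mu_T\le V(c_T)-V(c_S)\le\int(c_T-c_S)\,d\mu_S.$$
By (2.5), $\int_S^TF_T\le\int_S^TF_S$. Both distribution functions are strictly increasing, so $F_T(S)<F_S(T-)$. This is (4.2).

An orbit of least period two would satisfy (4.1), so Coppel's theorem applies. ∎

We turn to the constructions. The next lemma reduces them to the design of a functional.

**Lemma 4.1.** *Let $J\subset I$ be a compact interval, $f:J\to I$ continuous and $\varepsilon>0$. Suppose there are $U\in\mathcal K(\mathcal N)$ and $C\in\mathbb R$ such that, for every $T\in J$, each supergradient $\mu$ of $U$ at $c_T$ satisfies*
$$\mu\big([0,f(T)-\varepsilon]\big)<C<\mu\big([0,f(T)+\varepsilon)\big).\tag{4.4}$$
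*Then some regular $\mathcal N$-configuration has $|\Psi-f|<\varepsilon$ on $J$.*

*Proof.* For large $R$, the functional
$$R^{-1}\Big(U(c)+(\theta R-C)\,c(0)+\big((1-\theta)R-|U|+C\big)\,c(H)\Big)$$
belongs to $\mathcal K(\mathcal N)$, has mass one, and satisfies (4.4) with $\theta$ in place of $C$. Take the configurations that Theorem 3.1 provides for it.

We claim that for large $n$ all their laws $\mu_T^n$, $T\in J$, satisfy (4.4) with $C=\theta$. Otherwise one of the inequalities fails along a subsequence on which $T_n\to T$ and $\mu^n_{T_n}\rightharpoonup\mu$. By the portmanteau theorem and the continuity of $f$,
$$\mu([0,f(T)-\varepsilon])\ge\theta\qquad\text{or}\qquad\mu([0,f(T)+\varepsilon))\le\theta.$$
This contradicts Lemma 3.2. Hence the $\theta$-quantile of $\mu^n_T$ is within $\varepsilon$ of $f(T)$. Since $f\ge t_0$, so is $\Psi(T)$. ∎

The following lemma is where two viscosities are used.

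**Lemma 4.2.** *Suppose $\mathcal N$ has at least two elements. Let $s_1,s_2,s_3\in[0,H]$ be distinct, and assume that*
$$D(T)=c_T(s_1)-c_T(s_2)\tag{4.5}$$
*is injective on a compact interval $J\subset I$. Let $g\ge0$ be continuous on $J$ and let $\varepsilon>0$. Then there is a nonnegative combination $U$ of choices, depending only on $c(s_1),c(s_2),c(s_3)$, such that*
$$|\partial_3U(c_T)-g(T)|<\varepsilon\qquad\forall T\in J,$$
*where $\partial_3$ denotes the derivative with respect to $c(s_3)$.*

*Proof.* Let $\mathcal G\subset C(J)$ be the uniform closure of the functions $T\mapsto\partial_3U(c_T)$ for such $U$. It is a closed convex cone, and we must show that $g\in\mathcal G$.

Take $\kappa_1<\kappa_2$ with $\kappa_1/2,\kappa_2/2\in\mathcal N$. For $y\in\mathbb R$ and $i=1,2$, consider the choices
$$\begin{aligned}A_i&=\big((c(s_1)-y)\oplus_{\kappa_i}c(s_2)\big)+\kappa_i\log2\\&=\frac{c(s_1)+c(s_2)-y}2-\kappa_i\log\cosh\frac{c(s_1)-c(s_2)-y}{2\kappa_i}.\end{aligned}$$
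At $c=c_T$ we have $(\kappa_1^{-1}-\kappa_2^{-1})(A_2-A_1)=\Phi(D(T)-y)$, where
$$\Phi(d)=\Big(\frac1{\kappa_1}-\frac1{\kappa_2}\Big)\Big(\kappa_1\log\cosh\frac d{2\kappa_1}-\kappa_2\log\cosh\frac d{2\kappa_2}\Big).$$
The function $x^{-1}\log\cosh x$ is strictly increasing for $x>0$. Hence $\Phi(d)>0=\Phi(0)$ for $d\ne0$.

For $\eta>0$ define choices $U_k$ by $U_0=c(s_3)$ and
$$e^{-U_k/\kappa_i}=e^{-A_i/\kappa_i}+\eta\,e^{-U_{k-1}/\kappa_i},$$
where $i=i(k)$ equals 1 for odd $k$ and 2 for even $k$. The $A_i$ do not involve $c(s_3)$, so the chain rule gives
$$\partial_3U_{2n+1}=\prod_{k=1}^{2n+1}\eta\,e^{(U_k-U_{k-1})/\kappa_{i(k)}}.$$
For each $k\ge1$, $U_k(c_T)\to A_{i(k)}(c_T)$ uniformly on $J$ as $\eta\to0$. Therefore $\eta^{-2n-1}\partial_3U_{2n+1}(c_T)$ converges uniformly to
$$Q(y,T)\,e^{-n\Phi(D(T)-y)},\qquad Q(y,T)=e^{(A_1(c_T)-c_T(s_3))/\kappa_1}.\tag{4.6}$$
The weight $Q$ is continuous, positive and independent of $n$. The function (4.6) lies in $\mathcal G$ for all $n$ and $y$.

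Since $D$ is continuous and injective on $J$, there is a compactly supported continuous $\chi\ge0$ on $\mathbb R$ with $\chi(D(T))\,Q(D(T),T)=g(T)$ on $J$. By Riemann sums, $\mathcal G$ contains
$$g_n(T)=\frac1{Z_n}\int_{\mathbb R}\chi(y)\,Q(y,T)\,e^{-n\Phi(D(T)-y)}dy,\qquad Z_n=\int_{-1}^1e^{-n\Phi(r)}dr.$$
On every compact interval containing $[-1,1]$, the measures $Z_n^{-1}e^{-n\Phi(r)}dr$ converge to $\delta_0$. By uniform continuity of $\chi Q$, we get $g_n\to g$ uniformly on $J$. ∎

**Proposition 4.1.** *Suppose $\mathcal N$ has at least two elements. Let $J$ and $[a_0,a_1]$ be nondegenerate compact subintervals of $I$. Let $s_1,s_2$ both lie in $[0,a_0]$ or both lie in $[a_1,H]$, and assume that (4.5) is injective on $J$. Then every continuous $f:J\to[a_0,a_1]$ is a uniform limit on $J$ of maps $\Psi$ of regular $\mathcal N$-configurations.*

*Proof.* We may assume that $f$ takes values in $(a_0,a_1)$. Let $\varepsilon$ be so small that $a_0+\varepsilon<f<a_1-\varepsilon$.

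If $s_1,s_2\le a_0$, apply Lemma 4.2 with $s_3=a_1$ and $g=f-a_0$. The derivative $\mu$ of $U(c)+\int_{a_0}^{a_1}c\,ds$ at $c_T$ has no atoms in $(a_0,a_1)$, and
$$\mu([0,s])=s-a_0+|U|-\partial_3U(c_T),\qquad a_0<s<a_1.$$
This differs from $|U|+s-f(T)$ by less than $\varepsilon$. So (4.4) holds with $C=|U|$.

If $s_1,s_2\ge a_1$, take $s_3=a_0$ and $g=a_1-f$. Now $\mu([0,s])=s-a_0+\partial_3U(c_T)$, and (4.4) holds with $C=a_1-a_0$.

In both cases Lemma 4.1 concludes the proof. ∎

**Theorem 4.2.** *Suppose $\mathcal N$ has at least two elements, and assume one of the following:*

*(a) $c_3$ is strictly convex, or strictly concave, on $[0,H]$;*

*(b) the costs are nondecreasing and $c_2$ is strictly convex on $[0,H-t_0]$.*

*Then $\mathcal F(\mathcal N)$ is the set of all continuous maps $I\to I$.*

*Proof.* Every map in $\mathcal F(\mathcal N)$ is continuous by Corollary 3.1. For the converse we apply Proposition 4.1 with $J=I$.

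In case (a), take $[a_0,a_1]=I$, $s_1=0$ and $s_2=t_0$. Then $D(T)=c_3(T)-c_3(T-t_0)$ is strictly monotone.

In case (b), take $a_0=t_0$, $s_1=a_1<H$ and $s_2=H$. Up to a constant,
$$D(T)=c_2(a_1-T)+c_3(T-a_1)-c_2(H-T).$$
This is strictly increasing on $[t_0,a_1]$ by strict convexity of $c_2$. It is strictly increasing on $[a_1,H]$ because $c_2$ is strictly increasing and $c_3$ is nondecreasing. Finally let $a_1\to H$. ∎

A local use of Proposition 4.1 shows that Theorem 4.1 is sharp.

**Corollary 4.1.** *Let the costs be nondecreasing. The sequence $\Psi^n(T)$ converges for every $\mathcal N$-configuration and every $T\in I$ if and only if $\mathcal N$ has one element or the costs are linear.*

*Otherwise, for each $k\ge2$, some regular $\mathcal N$-configuration has periodic orbits of every period, topological entropy at least $\log k$, and an interval of initial guesses from which the iteration does not converge.*

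*Proof.* Sufficiency is Theorem 4.1. Suppose that $\mathcal N$ has at least two elements and that the costs are not linear.

If $c_3'(r_1)\ne c_3'(r_2)$ for some $r_1,r_2\in(0,H)$, pick $T^*\in(\max\{t_0,r_1,r_2\},H)$ and set $s_i=T^*-r_i$. Otherwise $c_2'(r_1)\ne c_2'(r_2)$ for some $r_1,r_2\in(0,H-t_0)$. In that case pick $T^*\in(t_0,H-\max_ir_i)$ and set $s_i=T^*+r_i$. In both cases $D'(T^*)\ne0$. Hence Proposition 4.1 applies with $J=[a_0,a_1]$ a small interval around $T^*$.

Choose disjoint nondegenerate closed intervals $B_1,\dots,B_k,B',B''$ in the interior of $J$. Let $f:J\to J$ be continuous, map each $B_i$ onto $J$, and map each of $B',B''$ to the midpoint of the other. Any $\Psi$ close enough to $f$ sends $B'$ into $B''$ and $B''$ into $B'$, so orbits starting in $B'$ do not converge. It also satisfies $\Psi(B_i)\supset B_1\cup\dots\cup B_k$ for all $i$. This covering property implies periodic points of every period and entropy at least $\log k$ [4]. ∎

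The standing hypotheses of [6] require $c_3$ to be smooth on $\mathbb R$ and positive on $(0,\infty)$, so it is never linear. For nondecreasing costs of that kind, convergence on all networks is thus equivalent to allowing only one viscosity.

We next identify the closure in two convergent regimes.

**Theorem 4.3.**

*(i) Let $\mathcal N=\{\nu\}$, let the costs be convex, and let $c_2$ or $c_3$ be positive on $(0,\infty)$. Then $\mathcal F(\mathcal N)$ is the set of continuous nondecreasing maps $I\to I$.*

*(ii) Let $\mathcal N=(0,\infty)$ and let the costs be linear with $\beta+\gamma>0$. Then $\mathcal F(\mathcal N)$ is the set of continuous maps $f:I\to I$ for which there are no $S,T\in I$ with*
$$f(T)<S<T<f(S).\tag{4.7}$$

*Proof of (i).* For $S<T$, convexity makes $c_T-c_S$ nonincreasing. In (4.3), $\pi_{x,T}$ therefore has a nondecreasing density with respect to $\pi_{x,S}$. Hence $F_T\le F_S$ and $\Psi(T)\ge\Psi(S)$.

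Conversely, it suffices to approximate a continuous strictly increasing $f:I\to(t_0,H)$. The derivative of $c(0)\oplus_{2\nu}c(H)$ at $c_T$ is $(1-g(T))\delta_0+g(T)\delta_H$, where
$$g(T)=\big(1+e^{(c_T(H)-c_T(0))/2\nu}\big)^{-1}.$$
Since $c_3(T)-c_2(H-T)$ is strictly increasing, so is $g$. Choose a continuous strictly increasing $G$ on $[0,H]$ with $G\circ f=g$. The derivative $\mu$ of $(c(0)\oplus_{2\nu}c(H))+\int c\,dG$ at $c_T$ satisfies
$$\mu([0,s])=1-G(0)+G(s)-G(f(T)),\qquad0\le s<H.$$
Lemma 4.1 applies with $C=1-G(0)$ and every small $\varepsilon$. ∎

*Proof of (ii).* Condition (4.7) persists under small uniform perturbations. By Theorem 4.1, no element of $\mathcal F(\mathcal N)$ admits such a pair. Conversely, let $f$ admit none, and fix $\varepsilon>0$.

*Step 1: an acyclic relation.* Write $S\to T$ if $T$ lies strictly between $S$ and $f(S)$. This relation has no loops, and a cycle of length two is a pair (4.7).

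Suppose there is a longer cycle, and take a shortest one. Let $S$ be its smallest point, with $R\to S\to T$ in the cycle. If $T<R$, then $f(R)<S<T<R$, so $R\to T$ shortens the cycle. If $T>R$, then $S<R<T<f(S)$, so $S\to R\to S$. Both are impossible, and the relation is acyclic.

*Step 2: a step function close to $f$.* Let $\tilde f(T)$ be the point of $[f(T)-\varepsilon,f(T)+\varepsilon]$ nearest to $T$. Take a uniform grid $t_0=T_0<\dots<T_n=H$, and let $\omega$ be the largest oscillation of $\tilde f$ on a cell. Set $y_0=\tilde f(T_0)$ and, for $1\le i<n$,
$$y_i=\begin{cases}y_{i-1}&\text{if }\tilde f(T_i)\le T_i\le y_{i-1},\\\tilde f(T_i)&\text{otherwise.}\end{cases}$$
Suppose the first alternative occurs at $j+1,\dots,i$ but not at $j$. Then $y_i=\tilde f(T_j)$ and
$$T_i\le\tilde f(T_j)\le\tilde f(T_{j+1})+\omega\le T_{j+1}+\omega.$$
By uniform continuity, for large $n$ we therefore have
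$$|y_i-\tilde f|<\varepsilon\quad\text{on }[T_i,T_{i+1}],\qquad0\le i<n.\tag{4.8}$$

Call $i$ a *descent* if $y_i<y_{i-1}$. At a descent, $y_i=\tilde f(T_i)$, $y_{i-1}<y_i+\varepsilon$ and $T_i\notin[y_i,y_{i-1}]$. If $T_i<y_i$, then $f(T_i)=y_i+\varepsilon$. If $T_i>y_{i-1}$, then $f(T_i)=y_i-\varepsilon$. In either case
$$[y_i,y_{i-1}]\text{ lies strictly between }T_i\text{ and }f(T_i).\tag{4.9}$$
Subtract the same small positive number from all the $y_i$. This preserves (4.8) and (4.9), and we can arrange that the $y_i$ lie in $(0,H)$ and avoid the grid. Fix $\delta>0$ smaller than the mesh and than all the distances $|y_i-T_j|$.

*Step 3: the functional.* Put $M_i=0$ when $i$ is not a descent. For masses $M_i>0$ at the descents, define
$$G(s)=s+\sum_{T_j<s}M_j,\qquad g_i=G(y_i)-G(y_{i-1}).$$
At a descent, (4.9) gives $|g_i|\le H+\sum_{j:\,T_i\to T_j}M_j$. By Step 1, the masses can be chosen recursively so that $\delta M_i>H|g_i|$ at every descent.

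For $1\le i<n$ define two measures of equal mass:
$$\begin{array}{lll}\rho_i^-=g_i\delta_0,&\rho_i^+=g_i\delta_H&\text{if $i$ is not a descent},\\[2pt]\rho_i^-=|g_i|\delta_H+M_i\delta_{T_i-\delta},&\rho_i^+=|g_i|\delta_0+M_i\delta_{T_i+\delta}&\text{if $i$ is a descent}.\end{array}$$
In both cases
$$(\rho_i^--\rho_i^+)([0,r])=g_i+M_i\mathbf 1_{[T_i-\delta,T_i+\delta)}(r),\qquad0\le r<H.\tag{4.10}$$
By (2.5) and the choice of $M_i$, the quantity $\int(c_T-c_{T_i})\,d(\rho_i^--\rho_i^+)$ has the strict sign of $T-T_i$, unless both measures vanish. Set
$$U(c)=\int_0^Hc\,ds+\sum_{i=1}^{n-1}\min_\pm\int(c-c_{T_i})\,d\rho_i^\pm.$$
The operation (3.3) tends to a convex combination as $\nu\to\infty$, and $\oplus_{2\nu}$ tends to the minimum as $\nu\to0$. Hence $U\in\mathcal K((0,\infty))$.

*Step 4: its supergradients.* Let $\mu^i=ds+\sum_{j\le i}\rho_j^++\sum_{j>i}\rho_j^-$. If $T\in[T_i,T_{i+1}]$ is not an interior grid point, then $U$ is affine near $c_T$ with derivative $\mu^i$. If $T=T_i$ is an interior grid point, then $U$ is locally the minimum of two affine functionals. Its supergradients there are the convex combinations of $\mu^{i-1}$ and $\mu^i$.

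By (4.10) and the choice of $\delta$,
$$\mu^i([0,y_i])-\mu^{i-1}([0,y_{i-1}])=-g_i+G(y_i)-G(y_{i-1})=0.$$
So $C=\mu^i([0,y_i])$ does not depend on $i$. Moreover $\mu^i$ dominates Lebesgue measure, $0<y_i<H$, and $|y_i-f|<2\varepsilon$ on $[T_i,T_{i+1}]$. Thus (4.4) holds with $2\varepsilon$, and Lemma 4.1 applies. ∎

Finally, for convex costs, unequal viscosities alone do not destroy monotonicity: the network must also branch.

**Proposition 4.2.** *If $\Gamma$ is a path and the costs are convex, then $\Psi$ is nondecreasing for all viscosities.*

The proof, in the Appendix, is a one-dimensional comparison argument in the spirit of [10].

## 5 Examples

### 5.1 Example 1: a linear waiting cost

Take the parameters of the first test in [6]: $t_0=0.5$, $H=10$, $\theta=0.5$ and
$$c_T(s)=0.1(s-t_0)_++0.1(T-s)_+.$$
By Theorem 4.1, the iteration for (2.2) converges on every network and for all viscosities.

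Now let $\nu\equiv1$. Apply Theorem 4.3(i) to an increasing $f$ such that $f(T)-T$ changes sign $k$ times. This gives a configuration with at least $k$ equilibria. The coefficient $0.1$ may be replaced by any positive number, so no smallness condition on it gives uniqueness for all configurations.

Nor is there a uniform rate of convergence. Take $f(T)=T+\eta(H-T)$ with $\eta$ small. For any $n$ and $\varepsilon$, we obtain a configuration whose equilibria all exceed $H-\varepsilon$, although the first $n$ iterates of $t_0$ stay below $t_0+\varepsilon$.

The uniqueness criterion $c_2=0$ of [6, Proposition 4.1] is stated for equal viscosities and the opposite sign (Remark 2.1). The example above shows that it does not carry over to the minimization problem. Theorem 4.2(a), with $c_2=0$ and $c_3$ strictly concave, shows that with the sign of [6] it does not carry over to two viscosities.

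### 5.2 Example 2: a quadratic waiting cost

Let $c_3(r)=r_+^2$, let $c_1,c_2$ be arbitrary, and let $\mathcal N=\{1,1+\delta\}$ with any $\delta>0$. Write $I=[z-R,z+R]$ and take $\varepsilon<R/2$. Choose a continuous $f:I\to I$ equal to $H$ on $[t_0,z-\varepsilon]$ and to $t_0$ on $[z+\varepsilon,H]$. Theorem 4.2 gives a configuration with $|\Psi-f|<\varepsilon$.

All its equilibria lie in $(z-\varepsilon,z+\varepsilon)$. From every initial guess outside this interval, the iterates alternate forever between $[t_0,t_0+\varepsilon)$ and $(H-\varepsilon,H]$.

A fixed relaxation weight $\lambda\in(0,1]$ does not repair the method. Put $d=\lambda R/(2-\lambda)$ and take $\varepsilon<d/2$. Then $T\mapsto(1-\lambda)T+\lambda\Psi(T)$ sends each of the intervals of radius $\varepsilon$ centered at $z\pm d$ into the other. Bisection on $\Psi(T)-T$, on the other hand, always converges to an equilibrium by Corollary 3.1.

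**Remark 5.1.** These statements concern the exact map $\Psi$, not its finite difference approximation. The networks are large and have vertices of high degree; we do not estimate their size. We also do not determine $\mathcal F(\mathcal N)$ in every intermediate case, such as linear costs with two fixed viscosities.

## 6 Appendix

Let $\mathcal V$ be the space of continuous functions on $\Gamma$ that are $W^{1,2}$ on each edge and vanish at $v_0$. The form $\int_\Gamma w'z'\,dx$ on $\mathcal V$ defines a positive definite self-adjoint operator $\mathcal A=-\nu\partial_x^2$ in $L^2(\Gamma,dx/\nu)$. Its domain consists of the edgewise $W^{2,2}$ elements of $\mathcal V$ that satisfy the Kirchhoff condition. We use the standard linear theory for such forms [12].

*Proof of Lemma 3.1.* Multiply $\mathcal L_bw\ge0$ by $w_+/\nu$ and integrate. The vertex terms vanish, and
$$-\frac12\frac d{dt}\int_\Gamma\frac{w_+^2}\nu+\int_\Gamma|\partial_xw_+|^2\le C\int_\Gamma w_+|\partial_xw_+|.$$
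Young's inequality and Gronwall's lemma, run backwards from $H$, give $w_+=0$.

For $f\in L^2$, the solution of $\partial_tz-\mathcal Az=f$, $z(H)=0$, belongs to $\mathcal W\cap C([0,H];\mathcal V)$ and satisfies
$$\|\partial_xz(t)\|_2^2\le C\int_t^H\|f(r)\|_2^2\,dr.$$
Picard iteration therefore solves the problem with $f=-g'-b\,\partial_xz$, and $P_bg=z+g$. The same iteration works when $b\,\partial_xz$ is replaced by a Lipschitz function of $\partial_xz$. ∎

*Proof of Proposition 3.1.* First solve the equation with $\frac12|\partial_xu|^2$ replaced by $\frac12\min\{|\partial_xu|^2,R^2\}$. The difference of two solutions satisfies $\mathcal L_bw=0$ for some bounded $b$. Lemma 3.1 gives the two supremum bounds.

Extend $u$ and $c$ by the constant $c(H)$ for $t>H$. Then $u(\cdot,\cdot+\delta)$ is the solution with datum $c(\cdot+\delta)$. Hence $|\partial_tu|\le L$.

We may suppose $L>0$. For a.e. $t$, the function $p=\partial_xu(\cdot,t)$ satisfies $\nu_j|p'|\le L+p^2/2$ on $e_j$, and so
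$$\big|\big(\log(2L+p^2)\big)'\big|\le|p|/\nu_j.$$
The oscillation of $u$ is at most $LH$, so $|p|\le LH/l_j$ somewhere on $e_j$. If $|p(x)|>LH/l_j$, integrate from $x$ to a nearest point where $|p|=LH/l_j$. On that interval $p$ has constant sign, so $\int|p|\le LH$. This proves (3.1), independently of $R$.

For large $R$ the truncation is inactive, which gives existence. Uniqueness follows from Lemma 3.1. Since $u$ is Lipschitz and $\partial_x^2u$ is bounded, interpolation gives the continuity of $\partial_xu$. ∎

*Proof of Proposition 3.2.* A weak solution is a function $m$ with $\nu m\in L^2(0,H;\mathcal V)\cap C([0,H];L^2)$, $m(0)=m_0$, and
$$\frac d{dt}\int_\Gamma mz+\int_\Gamma\big(\partial_x(\nu m)-bm\big)\,\partial_xz=0\qquad\forall z\in\mathcal V.$$
As a form in $\nu m$ and $z$, the second term is bounded and satisfies Gårding's inequality. So the solution exists and is unique [12].

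By Lemma 3.1, the right-hand side of (3.2) is represented by a probability measure $\mu$. Testing with $z=P_bg-g$ gives $\frac d{dt}\int mz=-g'\int m$, and hence
$$\int g\,d\mu=g(0)+\int_0^Hg'(t)\int_\Gamma m(x,t)\,dx\,dt.$$
Thus $\mu((t,H])=\int_\Gamma m(x,t)\,dx$ for a.e. $t$, and for every $t<H$ by right continuity. This shows $\mu=\mu_c$.

Let $\mu_*$ be the law for $c=0$. For $s<H$ we have $\mu_*((s,H])=\int_\Gamma(e^{-s\mathcal A}1)\,m_0\,dx$. The right-hand side is real analytic on $(0,\infty)$, tends to 1 at zero, and tends to 0 at infinity. It is constant on no interval, so $\mu_*$ has full support.

For general $c$, let $w=P_0g$ and $K=\sup b^2/(2\nu)$. The gradient of $w$ is bounded, by the preceding proof with $R=0$. Moreover
$$\mathcal L_b\big(e^{K(t-H)}w^2\big)=e^{K(t-H)}\big(Kw^2+2bw\,\partial_xw+2\nu|\partial_xw|^2\big)\ge0.$$
Lemma 3.1 and Jensen's inequality give $\int g^2d\mu_c\ge e^{-KH}\big(\int g\,d\mu_*\big)^2$. Hence $\mu_c$ has full support too. ∎

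*Proof of Proposition 4.2.* Write $\Gamma=[0,\ell]$ with $v_0=0$. We first show that $z=\partial_xP_bg\le0$ whenever $g$ is nonincreasing.

The Kirchhoff conditions give $z(\cdot,t)\in W^{1,2}(0,\ell)$ and $z(\ell,t)=0$ for a.e. $t$. For $\zeta\in W^{1,2}(0,\ell)$ with $\zeta(\ell)=0$, we have $\int z\zeta=-\int(P_bg-g)\zeta'$. Therefore
$$\langle\partial_tz,\zeta\rangle=\int_0^\ell(\nu\partial_xz+bz)\,\zeta'\,dx-g'(t)\,\zeta(0).$$
Taking $\zeta=z_+$ gives $\frac d{dt}\int z_+^2\ge-C\int z_+^2$. Since $z(\cdot,H)=0$, we get $z_+=0$.

Let $S<T$, and let $b_S,b_T$ be the optimal drifts. We have $u^{c_T}-u^{c_S}=P_{(b_S+b_T)/2}(c_T-c_S)$, and $c_T-c_S$ is nonincreasing. Hence $b_T\ge b_S$. For nonincreasing $g$ it follows that
$$\mathcal L_{b_T}P_{b_S}g=(b_T-b_S)\,\partial_xP_{b_S}g\le0.$$
By Lemma 3.1, $P_{b_T}g\le P_{b_S}g$. Then (3.2) gives $F_T\le F_S$, so $\Psi(T)\ge\Psi(S)$. ∎

## References

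[1] Y. Achdou, M.-K. Dao, O. Ley, N. Tchou, Finite horizon mean field games on networks, *Calc. Var. Partial Differential Equations* 59 (2020); arXiv:1903.02761.

[2] S. N. Afriat, The construction of utility functions from expenditure data, *Internat. Econom. Rev.* 8 (1967), 67–77.

[3] E. Bayraktar, J. Cvitanić, Y. Zhang, Large tournament games, *Ann. Appl. Probab.* 29 (2019); arXiv:1811.00076.

[4] L. S. Block, W. A. Coppel, *Dynamics in One Dimension*, Lecture Notes in Math. 1513, Springer, 1992.

[5] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, *J. Econom. Theory* 40 (1986), 26–39.

[6] F. Camilli, E. Carlini, C. Marchi, A model problem for Mean Field Games on networks, *Discrete Contin. Dyn. Syst.* 35 (2015); arXiv:1402.2467.

[7] W. A. Coppel, The solution of equations by iteration, *Proc. Cambridge Philos. Soc.* 51 (1955), 41–43.

[8] K. Cui, H. Koeppl, Approximately solving mean field games via entropy-regularized deep reinforcement learning, AISTATS 2021; arXiv:2102.01585.

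[9] G. Debreu, Excess demand functions, *J. Math. Econom.* 1 (1974), 15–21.

[10] J. Dianetti, G. Ferrari, M. Fischer, M. Nendel, Submodular mean field games: existence and approximation of solutions, *Ann. Appl. Probab.* 31 (2021); arXiv:1907.10968.

[11] O. Guéant, J.-M. Lasry, P.-L. Lions, Mean field games and applications, in *Paris-Princeton Lectures on Mathematical Finance 2010*, Lecture Notes in Math. 2003, Springer, 2011.

[12] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vols. I–II, Springer, 1972.

[13] T. Mai, M. Fosgerau, E. Frejinger, A nested recursive logit model for route choice analysis, *Transportation Res. Part B* 75 (2015), 100–112.

[14] D. McFadden, Modelling the choice of residential location, in *Spatial Interaction Theory and Planning Models*, North-Holland, 1978.

[15] I. Swiecicki, T. Gobron, D. Ullmo, "Phase diagram" of a mean field game, *Physica A* 442 (2016); arXiv:1503.01591.

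Equation and statement numbers in [1], [3] and [6] refer to the arXiv versions.
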